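\documentclass{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ind}[1]{\mathbb{I}_{\{#1\}}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Otil}{\widetilde{\mathcal{O}}}
\newcommand{\Omtil}{\widetilde{\Omega}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\yhat}{\widehat{y}}

\title{Online Learning against Adversaries of Unknown Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online learning with $K$ actions against an adversary who remembers the player's last $m$ actions, and we ask what policy regret is attainable when $m$ is unknown. We answer this question up to logarithmic factors, for both bandit and full-information feedback. A player whose worst-case regret against oblivious adversaries is $B$ must suffer
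$\min\{T,\,B+(Km)^{1/3}T^{2/3}+KmT/B\}$
against memory $m$. For every feasible $B$, one efficient strategy attains this bound for all $m$ at once. In particular, a single bandit strategy is minimax optimal for every $0\le m\le (T/K)^{1/4}$, and this range cannot be extended. When the effects of past actions add up, as in bandits with composite anonymous feedback, the middle term disappears and the result is again tight. The lower bounds hide a delayed benefit under a drifting loss, following an idea of Cesa-Bianchi, Dekel and Shamir. The upper bounds play in runs of heavy-tailed length, with one learner for each time scale.
\end{abstract}

\section{Introduction}

A player and an adversary take part in a game of $T$ rounds. The player has a set $\Acal=\{1,\dots,K\}$ of actions. Before the game, the adversary fixes loss functions $f_t:\Acal^t\to[0,1]$. On round $t$ the player draws an action $X_t$ and pays $f_t(X_{1:t})$, where $X_{1:t}=(X_1,\dots,X_t)$. With \emph{bandit feedback} she then sees only this number. With \emph{full-information feedback} she sees $f_t(X_{1:t-1},x)$ for every $x\in\Acal$. Write $\ell_t(x)=f_t(x,\dots,x)$ for the loss of someone who has played $x$ all along. The player's \emph{policy regret} \cite{MOSW02,ADT12}, or regret for short, is
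\[
R_T~=~\sum_{t=1}^T f_t(X_{1:t})-\min_{x\in\Acal}\sum_{t=1}^T\ell_t(x)~.
\]

Sublinear regret is possible only if the adversary is restricted. The adversary has \emph{memory $m$} if $f_t(x_{1:t})$ depends only on $x_{t-m},\dots,x_t$. Here and below, terms with nonpositive time indices are dropped. An adversary with memory $0$ is \emph{oblivious}, and an adversary who adds a fee for each change of action has memory $1$. We say that the adversary has \emph{additive memory $m$} if
\[
f_t(x_{1:t})~=~\sum_{j=0}^{m}f_{t,j}(x_{t-j})
\]
for some nonnegative functions $f_{t,j}$. With bandit feedback, this is the model of \emph{composite anonymous feedback} \cite{CGM18}, normalized so that the loss of each round lies in $[0,1]$.

For example, think of a retailer who runs one of $K$ advertising campaigns each day and records the day's sales. A campaign may pay off at once, or its effect may build up over weeks. Meanwhile demand rises and falls for unrelated reasons. The retailer is unlikely to know how long the effects last. If she rotates campaigns quickly, she may discard one that is slow but better. If she gives every campaign a long trial, she wastes time when the effects are in fact immediate.

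Our subject is the cost of this ignorance. Fix a player strategy, which may depend on $K$ and $T$. Let $\Rcal_m$ be the supremum of $\E[R_T]$ over adversaries with memory $m$, and let $\Rcal_m^+$ be the supremum over adversaries with additive memory $m$. Both are nondecreasing in $m$, and $\Rcal_0\le\Rcal_m^+\le\Rcal_m$. We ask which sequences $(\Rcal_m)_{m\ge0}$ and $(\Rcal^+_m)_{m\ge0}$ a single strategy can achieve.

Throughout, $T\ge16$, $2\le K\le T$, $m\le T$, and $\lambda=\lfloor\log_2T\rfloor+1$. The symbols $\Ocal$ and $\Omega$ hide absolute constants, and $\Otil$ and $\Omtil$ also hide powers of $\lambda$.

\subsection{The Current State of the Art}

The case of known memory is well understood. Against oblivious adversaries, the minimax regret is of order $\sqrt{T}$ with full information and $\sqrt{KT}$ with bandit feedback, up to logarithms \cite{CL06,ACFS02}. For bounded memory, upper bounds of order $T^{2/3}$ are due to Merhav et al.\ \cite{MOSW02} and Arora et al.\ \cite{ADT12}.

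Cesa-Bianchi, Dekel and Shamir \cite{CDS13} proved the matching lower bound for losses that may drift, using two ideas. First, if all actions share a random walk, then a bandit player learns about the differences between actions only when she switches. Second, if losses are charged one round late, then full information reveals no more than bandit feedback. Dekel et al.\ \cite{DDKP14} replaced the walk by a multi-scale version and obtained $\Omtil(K^{1/3}T^{2/3})$ for bounded losses with switching costs. Gan \cite{Gan26} recently determined the logarithmic factor in that problem. Additive memory is easier: when $m\ge1$ is known, the optimal bandit regret is $\sqrt{KmT}$ up to logarithms \cite{CGM18}.

For unknown memory, the best general guarantee that we are aware of comes from the mini-batching strategy of \cite{ADT12}. It holds each action for $\tau$ rounds and has regret $\Otil(\sqrt{K\tau T}+mT/\tau)$ for every $m$. In terms of its oblivious guarantee $B=\sqrt{K\tau T}$, this reads
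\begin{equation}\label{eq:old}
\Otil\bigl(B+KmT^2/B^2\bigr)~.
\end{equation}
Each choice of $B$ makes this bound optimal at just one scale of $m$. The choice $B=\sqrt{KT}$ makes it vacuous already for $m=1$.

For composite anonymous feedback, the algorithm of \cite{CGM18} takes an upper bound on $m$ as input, and its guarantee applies only if that bound is correct. Wang et al.\ \cite{WWH21} took up the problem of removing this input and obtained regret of order $T^{2/3}$. Wan et al.\ \cite{WSZ22} showed that this exponent is necessary if the delays may react to the player, which is not allowed in the additive model.

Two other results are related. Malik et al.\ \cite{MILS23} study a stationary stochastic model with memory, and show that knowing only an upper bound on $m$ has an additive cost. Arora et al.\ \cite{ADMM18} show that external regret and policy regret cannot always be small against the \emph{same} adaptive adversary. This does not decide whether one strategy can have small policy regret against \emph{different} classes of adversaries.

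\subsection{Our Contribution}

\begin{table}
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l||c|c|}
\hline
& additive memory $m$ & memory $m$\\
\hline\hline
\multicolumn{3}{|c|}{Known memory}\\
\hline
$\Otil$ and $\Omtil$ & $\sqrt{KmT}$ & $(Km)^{1/3}T^{2/3}$\\
\hline\hline
\multicolumn{3}{|c|}{Unknown memory, regret $B$ against oblivious adversaries}\\
\hline
$\Otil$, by mini-batching & $B+KmT^2/B^2$ & $B+KmT^2/B^2$\\
\hline
$\Otil$ and $\Omtil$ & $\boldsymbol{B+KmT/B}$ & $\boldsymbol{B+(Km)^{1/3}T^{2/3}+KmT/B}$\\
\hline
\end{tabular}
\caption{Regret with bandit feedback, for $m\ge1$ and $\sqrt{KT}\le B\le T$. All entries are capped at $T$. The entries in bold are proved here. With full information they hold for all $\sqrt T\le B\le T$.}
\label{tbl}
\end{table}

We prove the following results, which are summarized in Table~\ref{tbl}.
\begin{itemize}
\item Every strategy with $\Rcal_0\le B$ has $\Rcal^+_m=\Omtil(\min\{T,KmT/B\})$, even with full information.
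\item For every $B\ge\sqrt{KT}$, one bandit strategy has regret $\Otil\bigl(B+(Km)^{1/3}T^{2/3}+KmT/B\bigr)$ with high probability, whatever the value of $m$. If the memory is additive, the same strategy has regret $\Otil(B+KmT/B)$. It is told neither $m$ nor whether the memory is additive.
\item With full information, the same guarantees are available for every $B\ge\sqrt T$.
\end{itemize}
These results describe the whole frontier. Let $B_{\min}$ be $\sqrt{KT}$ for bandit feedback and $\sqrt T$ for full information. Every strategy has $\Rcal_0=\Omega(B_{\min})$ \cite{ACFS02,CL06}. By Theorems~\ref{thm:tradeoff}--\ref{thm:full}, it is therefore matched, for all $m$ at once and up to logarithms, by our strategy with $B=\max\{\Rcal_0,B_{\min}\}$.

The frontier has three notable consequences. First, adaptation to general memory is free over a polynomial range. With bandit feedback and $B=\sqrt{KT}$, we attain the known-memory rate for all $0\le m\le(T/K)^{1/4}$. No strategy that is optimal for $m=0$ remains optimal beyond this range. With $B=K^{1/3}T^{2/3}$, we attain the known-memory rate for all $1\le m\le(T/K)^{1/2}$. For this $B$, the bound (\ref{eq:old}) is worse by a factor of $m^{2/3}$.

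Second, adaptation to additive memory is not free. Without knowing $m$, one can have regret $\Otil((m+1)\sqrt{KT})$ under composite anonymous feedback. The linear dependence on $m$ cannot be improved, although $\sqrt m$ is possible when $m$ is known.

Third, the mild dependence on $K$ that full information offers has a price. A strategy with regret $\Otil(\sqrt T)$ against oblivious adversaries has regret $\Omtil(\min\{T,K\sqrt T\})$ against memory $1$.

Our lower bounds use both ideas of \cite{CDS13}, implemented with the walk of \cite{DDKP14}. In those papers the drift hides which action is best. Here it hides whether the adversary has any memory at all. Trade-offs in which a product of two regret guarantees is bounded below are familiar from other bandit problems \cite{Lat15,MZ21}. The drift is what puts the factor $m$ into the product.

\section{Lower Bounds}

Both lower bounds hold with full-information feedback, and hence with bandit feedback.

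\subsection{$\Omtil(KmT/B)$ with Additive Memory}

\begin{theorem}\label{thm:tradeoff}
Let $B\ge1$. Every player strategy with $\Rcal_0\le B$ satisfies, for all $m\ge1$,
\[
\Rcal_m^+~=~\Omega\left(\min\left\{T,\ \frac{KmT}{\lambda^3B}\right\}\right).
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. We describe the idea here. Let
\begin{equation}\label{eq:h}
h^a_t~=~\frac1m\sum_{j=1}^m\Ind{x_{t-j}=a}
\end{equation}
be the recent frequency of action $a$, and let $W_t$ be a random drift. For $a\neq1$, compare the losses
\[
f^0_t=\tfrac38+W_t+\epsilon\,\Ind{x_t\ne1}
\qquad\text{and}\qquad
f^a_t=f^0_t-2\epsilon\,h^a_t~.
\]
The first adversary is oblivious, and action $1$ is best by $\epsilon$. Under the second, action $a$ still looks worse than action $1$ on every single round, but in the long run it is better by $\epsilon$.

The benefit $2\epsilon h^a_t$ does not involve the current action. It shifts all entries of the feedback vector equally, just as the drift does. The player can therefore detect it only through \emph{changes} in $h^a_t$, and she needs a total variation of about $\epsilon^{-2}$. Each play of $a$ contributes at most $2/m$ to this variation and costs $\epsilon$ against $f^0$. Checking all actions thus costs about $Km/\epsilon$ against an oblivious adversary. When $\epsilon$ is somewhat smaller than $Km/B$ she cannot afford this, and some $f^a$ causes regret of order $\epsilon T$.

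\subsection{$\Omtil((Km)^{1/3}T^{2/3})$ with General Memory}

The remaining term of the frontier is unavoidable even if $m$ is known.

\begin{theorem}\label{thm:known}
Every player strategy satisfies, for all $m\ge1$,
\[
\Rcal_m~=~\Omega\bigl(\lambda^{-3/2}\min\{T,\ (Km)^{1/3}T^{2/3}\}\bigr)~.
\]
\end{theorem}

This is a routine extension of \cite{CDS13,DDKP14}. We include a proof in Appendix~\ref{app:lower} because we need the dependence on both $K$ and $m$. The adversary hides the same benefit $h^a_t$, and also charges a fee on every round in which the last $m+1$ actions are not all equal. The fee carries no information, so it need not be delayed. For this reason the bound covers full information with $m=1$.

\section{Upper Bounds}

\subsection{$\Otil(B+(Km)^{1/3}T^{2/3}+KmT/B)$ with Bandit Feedback}\label{sec:bandit}

The player proceeds in stages, each of which starts afresh. A stage has an integer \emph{block length} $\tau$ and a parameter $\theta$. In this subsection $\theta=1$. Set
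\[
N=\lceil T/\tau\rceil,\qquad b=\sqrt{\theta KN},\qquad J=\lceil\log_2b\rceil~.
\]
There are \emph{levels} $0,\dots,J$. For $1\le k\le J$ let $\pi_k=\theta4^{-k}$ and $\eta_k=2^k/b$, and let $\pi_0=1-\sum_{k\ge1}\pi_k$. For all levels, let
\[
\phi_k=2^k\pi_k,\qquad \Delta_k=b/\phi_k~.
\]

\paragraph{Runs.} The stage is divided into blocks of $\tau$ rounds and is played as a sequence of runs. Before run $i$, each level $k$ holds a distribution $p^k_i$ over $\Acal$. The player draws a level $k_i$ from $\pi$, independently of the past. She then draws an action $a_i$ from $p_i^{k_i}$ and plays it for $2^{k_i}$ blocks. Level $k$ thus controls a share of time roughly proportional to $\phi_k$.

\paragraph{Learners.} Each level $k\ge1$ keeps weights over a set of experts, initially uniform. There is one expert for each action, whose advice is the point mass on that action. If $k<J$, there is one more expert, whose advice is $p_i^{k+1}$. The distribution $p^k_i$ is the weighted average of the advice.

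The weights of level $k$ change only after runs with $k_i=k$. Let $y_i$ be the average loss over the \emph{second half} of such a run. The weight of an expert with advice $\xi$ is multiplied by
\[
\exp\left(-\eta_k\,\frac{\xi(a_i)\,y_i}{p^k_i(a_i)+\eta_k}\right),
\]
and the weights are normalized. This is the Exp4-IX update of Neu \cite{Neu15}. After $n$ runs, the \emph{score} of level $k$ is
\[
Z^k_n~=~\frac1{\pi_k}\sum_{i\le n:\ k_i=k}y_i~.
\]
Level $0$ copies level $1$, so that $p^0_i=p^1_i$ and $Z_n^0=Z_n^1$.

\paragraph{Tests.} Let $A_n$ be the total loss of the first $n$ runs, divided by $\tau$. After each run the player checks that
\begin{align}
Z^k_n&~\le~Z^{k+1}_n+C\lambda\Delta_{k+1}\qquad\text{for all }0\le k<J, \label{eq:test1}\\
A_n&~\le~\sum_{k=0}^J\phi_kZ^k_n+C\lambda^2b~, \label{eq:test2}
\end{align}
where $C$ is a sufficiently large absolute constant. If a test fails, she starts a new stage with $\tau$ doubled. The first stage has block length $\tau_0=\lceil B^2/(KT)\rceil$. The strategy needs $\Ocal(K\lambda)$ operations per round.

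\begin{theorem}\label{thm:bandit}
Let $\sqrt{KT}\le B\le T$. For every $m\ge0$ and every adversary with memory $m$, the strategy above satisfies, with probability at least $1-1/T$,
\begin{equation}\label{eq:gen}
R_T~=~\Ocal\left(\lambda^2\left(B+(Km)^{1/3}T^{2/3}+\frac{KmT}{B}\right)\right).
\end{equation}
If the adversary has additive memory $m$, then with the same probability
\begin{equation}\label{eq:add}
R_T~=~\Ocal\left(\lambda^2\left(B+\frac{KmT}{B}\right)\right).
\end{equation}
\end{theorem}

Since $R_T\le T$, the same bounds hold in expectation. The proof is in Appendix~\ref{app:upper}, and it has two parts.

The first part shows that passing the tests certifies low regret. A level whose half-runs are longer than $m$ observes the losses $\ell_t$ exactly, so its score is nearly as low as that of the best action. Test (\ref{eq:test1}) passes this guarantee down to the lower levels, and test (\ref{eq:test2}) passes it to the actual loss.

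The second part shows that the tests do not fail once $\tau$ is large enough. This is why each level uses the next one as an expert. A high level may do much better than every fixed action, even against an oblivious adversary, and the lower levels must keep up with it to avoid a false alarm. The levels see different parts of the loss sequence, and a renewal argument shows that their scores are nonetheless comparable.

Updating at random times, and only on observations that are unaffected by a recent switch, is a technique of \cite{DHK14,CGM18}. There it is used at one known time scale. Running a strategy until a test refutes its assumptions is a common device, used for instance in \cite{BS12}.

\subsection{The Same Rates for $B\ge\sqrt T$ with Full-Information Feedback}\label{sec:full}

If $B\ge\sqrt{KT}$, the player uses the bandit strategy. Otherwise she precedes it with a \emph{preliminary stage}, which has $\tau=1$ and $\theta=B^2/(KT)$. In this stage $N=T$ and $b=B$.

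Only level $0$ is treated differently. Let $y^0_i\in[0,1]^K$ be the feedback vector on the first round of run $i$. Level $0$ has one expert for each action and one expert with advice $p^1_i$. It runs Hedge \cite{FS97} with learning rate $1/\sqrt T$, charging $\ip{\xi}{y^0_i}$ to an expert with advice $\xi$ after every run. Its distribution $p_i^0$ is the weighted average of the advice, and its score is $Z^0_n=\sum_{i\le n}\ip{p^0_i}{y^0_i}$. If a test fails, the player continues with the stages of Section~\ref{sec:bandit}, starting from $\tau_0=1$. We call those stages \emph{ordinary}.

\begin{theorem}\label{thm:full}
With full-information feedback, the conclusions of Theorem~\ref{thm:bandit} hold for this strategy whenever $\sqrt T\le B\le T$.
\end{theorem}

The proof is also in Appendix~\ref{app:upper}.

\section{Discussion}

We determined, up to logarithmic factors, the regret guarantees that are available to a player who does not know the adversary's memory. They form a family with one parameter, the regret $B$ that she accepts against oblivious adversaries. The cost of not knowing $m$ is the term $KmT/B$. This term is the same for general and additive memory, and the same for both kinds of feedback.

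Several questions remain. The powers of $\log T$ in our upper and lower bounds do not match. Our strategy uses the finiteness of $\Acal$ and the slow movement of exponential weights, and we do not know the frontier for linear or convex losses on a continuous domain. Finally, we compare only with constant actions. Comparators that change action a limited number of times would force long trials to be repeated, and the trade-off may then take a different form.

\begin{thebibliography}{99}
\small
\bibitem{ADT12} R.~Arora, O.~Dekel, and A.~Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. In \emph{ICML}, 2012.
\bibitem{ADMM18} R.~Arora, M.~Dinitz, T.~V. Marinov, and M.~Mohri. Policy regret in repeated games. In \emph{NeurIPS}, 2018.
\bibitem{ACFS02} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1), 2002.
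\bibitem{BS12} S.~Bubeck and A.~Slivkins. The best of both worlds: stochastic and adversarial bandits. In \emph{COLT}, 2012.
\bibitem{CDS13} N.~Cesa-Bianchi, O.~Dekel, and O.~Shamir. Online learning with switching costs and other adaptive adversaries. In \emph{NIPS}, 2013.
\bibitem{CGM18} N.~Cesa-Bianchi, C.~Gentile, and Y.~Mansour. Nonstochastic bandits with composite anonymous feedback. In \emph{COLT}, 2018.
\bibitem{CL06} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem{DDKP14} O.~Dekel, J.~Ding, T.~Koren, and Y.~Peres. Bandits with switching costs: $T^{2/3}$ regret. In \emph{STOC}, 2014.
\bibitem{DHK14} O.~Dekel, E.~Hazan, and T.~Koren. The blinded bandit: learning with adaptive feedback. In \emph{NIPS}, 2014.
\bibitem{Fre75} D.~A. Freedman. On tail probabilities for martingales. \emph{Annals of Probability}, 3(1), 1975.
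\bibitem{FS97} Y.~Freund and R.~E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. \emph{Journal of Computer and System Sciences}, 55(1), 1997.
\bibitem{Gan26} C.~Gan. Optimal bandits with switching costs: $(T/\log(T))^{2/3}$ regret. arXiv:2611.29438, 2026.
\bibitem{Lat15} T.~Lattimore. The Pareto regret frontier for bandits. In \emph{NIPS}, 2015.
\bibitem{MILS23} D.~Malik, C.~Igoe, Y.~Li, and A.~Singh. Weighted tallying bandits: overcoming intractability via repeated exposure optimality. In \emph{ICML}, 2023.
\bibitem{MZ21} T.~V. Marinov and J.~Zimmert. The Pareto frontier of model selection for general contextual bandits. In \emph{NeurIPS}, 2021.
\bibitem{MOSW02} N.~Merhav, E.~Ordentlich, G.~Seroussi, and M.~J. Weinberger. On sequential strategies for loss functions with memory. \emph{IEEE Transactions on Information Theory}, 48(7), 2002.
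\bibitem{Neu15} G.~Neu. Explore no more: improved high-probability regret bounds for non-stochastic bandits. In \emph{NIPS}, 2015.
\bibitem{WSZ22} Z.~Wan, X.~Sun, and J.~Zhang. Bounded memory adversarial bandits with composite anonymous delayed feedback. In \emph{IJCAI}, 2022.
\bibitem{WWH21} S.~Wang, H.~Wang, and L.~Huang. Adaptive algorithms for multi-armed bandit with composite and anonymous feedback. In \emph{AAAI}, 2021.
\end{thebibliography}

\newpage
\appendix
\noindent{\huge\bf Appendices}

\section{Proofs of Lower Bounds}\label{app:lower}

Since $\Rcal_m$ and $\Rcal_m^+$ are nondecreasing, we may replace $m$ by $\min\{m,\lfloor T/16\rfloor\}\ge m/32$. So assume $1\le m\le T/16$.

We use the multi-scale random walk of \cite{DDKP14}. Let $\rho(t)$ be $t$ minus the largest power of two that divides $t$. Set $W_0=0$ and $W_t=W_{\rho(t)}+\zeta_t$, where the $\zeta_t$ are independent centered Gaussians with standard deviation $\sigma=1/(10\lambda)$.

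\begin{lemma}\label{lem:walk}
With probability at least $1-2T^{-3}$, we have $|W_t|\le1/4$ for all $t\le T$. Moreover, each integer belongs to at most $\lambda$ of the intervals $(\rho(t),t]$ with $1\le t\le T$.
\end{lemma}
\begin{proof}
The map $\rho$ erases the lowest nonzero binary digit, and each $t\le T$ has at most $\lambda$ digits. So $W_t$ has variance at most $\lambda\sigma^2$, and $\Pr(|W_t|>1/4)\le2e^{-100\lambda/32}\le2T^{-4}$. A union bound gives the first claim. The intervals have at most $\lambda$ different lengths, and intervals of equal length are disjoint. This gives the second.
\end{proof}

Both theorems use losses of the form
\begin{equation}\label{eq:family}
f^a_t(x_{1:t})~=~\tfrac38+W_t+c_t(x_{1:t})-\delta\,h^a_t~,\qquad a\in\{0\}\cup\Acal~.
\end{equation}
Here $0<\delta\le1/8$, the function $c_t$ takes values in $[0,1/4]$ and does not depend on $a$, $h^0_t=0$, and $h^a_t$ is given by (\ref{eq:h}) for $a\in\Acal$.

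The actual adversary replaces $W_t$ in (\ref{eq:family}) by its projection onto $[-1/4,1/4]$, so his losses lie in $[0,1]$. He is a mixture of deterministic adversaries, so his expected regret is at most the supremum over the class to which they belong.

We write $\E_a$ for expectation in the \emph{unclipped} game with losses $f^a$. There the strategy is extended to out-of-range feedback in some fixed way. Let $N_x$ be the number of plays of action $x$. By Lemma~\ref{lem:walk}, clipping changes the expectation of any $[0,T]$-valued function of the actions by at most $2T^{-2}$.

The next lemma is the masking principle of \cite{CDS13}, with the variation of the hidden term in place of the number of switches. Let $V_a=\sum_{t=1}^T|h^a_t-h^a_{t-1}|$, evaluated along the player's actions, with $h_0^a=0$.

\begin{lemma}\label{lem:mask}
For every strategy with full-information feedback and every $a\in\Acal$,
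\[
\E_a[N_a]~\le~\E_0[N_a]+5T\delta\sqrt{\lambda^3\,\E_0[V_a]}~.
\]
\end{lemma}
\begin{proof}
The term $h^a_t$ does not depend on $x_t$. So the feedback on round $t$ is the vector $x\mapsto\frac38+c_t(X_{1:t-1},x)+O_t$, where $O_t=W_t$ in game $0$ and $O_t=W_t-\delta h^a_t$ in game $a$. In both games, $X_{1:t}$ is the same function of the player's random seed and $O_{1:t-1}$.

Put $O_0=0$. Given the seed and $O_{1:t-1}$, the variable $O_t$ is Gaussian with variance $\sigma^2$. Its mean is $O_{\rho(t)}$ in game $0$ and $O_{\rho(t)}-\delta(h^a_t-h^a_{\rho(t)})$ in game $a$. By the chain rule, the relative entropy of the law of the seed and $O_{1:T}$ in game $0$, with respect to their law in game $a$, is
\[
\frac{\delta^2}{2\sigma^2}\,\E_0\sum_{t=1}^T\bigl(h^a_t-h^a_{\rho(t)}\bigr)^2
~\le~\frac{\delta^2}{2\sigma^2}\,\E_0\sum_{t=1}^T\ \sum_{\rho(t)<s\le t}|h^a_s-h^a_{s-1}|
~\le~50\lambda^3\delta^2\,\E_0[V_a]~.
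\]
We used $h^a_t\in[0,1]$ and then Lemma~\ref{lem:walk}. The claim follows from Pinsker's inequality, since $0\le N_a\le T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
In (\ref{eq:family}) take $c_t=\epsilon\,\Ind{x_t\ne1}$ and $\delta=2\epsilon$, where
\[
\epsilon=\min\left\{\frac1{16},\ \frac{Km}{12800\,\lambda^3B}\right\}.
\]
The adversary $f^0$ is oblivious. For $a\in\Acal$, the clipped $f^a$ has additive memory $m$. Indeed, take $f_{t,j}(x)=\frac\delta m\Ind{x\ne a}$ for $1\le j\le m$. What remains of $f^a_t$ depends only on $x_t$ and is at least $\frac38-\frac14-\delta\ge0$.

We show that $\Rcal^+_m\ge\epsilon T/8$. This is clear if $\Rcal_0\ge\epsilon T/8$, so suppose otherwise. The regret against $f^0$ equals $\epsilon(T-N_1)$. Hence
\[
\E_0[T-N_1]~\le~\Rcal_0/\epsilon+2T^{-2}~\le~\min\{T/4,\ 2B/\epsilon\}~.
\]
So some $a\ne1$ has $\E_0[N_a]\le\min\{T/4,\,4B/(\epsilon K)\}$. Each play of $a$ enters the average (\ref{eq:h}) at most once and leaves it at most once, so $V_a\le2N_a/m$. Lemma~\ref{lem:mask} gives
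\[
\E_a[N_a]~\le~\frac T4+T\sqrt{\frac{800\lambda^3\epsilon B}{Km}}~\le~\frac T2~.
\]

Now consider the total loss against $f^a$, leaving out the terms that do not depend on the actions. Since $\sum_th^a_t\le N_a$, the player pays at least $\epsilon N_a-2\epsilon N_a$. The constant action $a$ pays at most $\epsilon T-2\epsilon(T-m)$. Thus $R_T\ge\epsilon(T-2m-N_a)$. In the clipped game, the expectation of this quantity is at least $\epsilon(7T/8-T/2-2T^{-2})\ge\epsilon T/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:known}]
Call round $t$ \emph{unsettled} if $x_{t-m},\dots,x_t$ are not all equal, and let $U$ count the unsettled rounds. In (\ref{eq:family}), let $c_t$ be $1/4$ on unsettled rounds and $0$ otherwise, and take
\[
\delta=\frac{\min\{1,(Km/T)^{1/3}\}}{40\lambda^{3/2}}~.
\]
All the adversaries $f^a$, including $f^0$, have memory $m$. Suppose for contradiction that $\Rcal_m<\delta T/8$. The regret against $f^0$ is $U/4$, so $\E_0[U]\le\delta T/2+2T^{-2}$.

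The sum $\sum_{a\in\Acal}|h^a_{t+1}-h^a_t|$ equals $1/m$ for $t\le m$. For $t>m$ it equals $\frac2m\Ind{x_t\ne x_{t-m}}$. Hence $\sum_aV_a\le1+2U/m$, and $\sum_a\E_0[V_a]\le2+\delta T/m$. Averaging Lemma~\ref{lem:mask} over $a$ and using Jensen's inequality, we get
\[
\frac1K\sum_{a\in\Acal}\E_a[N_a]~\le~\frac TK+T\sqrt{\frac{25\lambda^3\delta^2(2+\delta T/m)}{K}}
~\le~\frac T2+T\sqrt{\frac{2+K}{64K}}~\le~\frac{3T}4~.
\]
Against $f^a$ we have $R_T\ge\delta(T-m-N_a)$. So for some $a$, the expected regret in the clipped game is at least $\delta(3T/16-2T^{-2})\ge\delta T/8$. This is a contradiction.
\end{proof}

\section{Proofs of Upper Bounds}\label{app:upper}

We first analyze one stage, ordinary or preliminary, conditionally on the history at its start. For the analysis, set $f_t=0$ for $t>T$ and let the stage continue for $N$ runs regardless of the tests. The actual stage is an initial segment of this process. A quantity with index $i$ is \emph{predictable} if it is determined by the history before run $i$, and $\E_i$ denotes expectation given that history.

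Run $i$ starts at block $s_i$, where $s_1=1$, and consists of $D_i=2^{k_i}$ blocks. The $D_i$ are independent copies of a variable $D$. The definitions give
\begin{equation}\label{eq:params}
\E D=\sum_k\phi_k\le\tfrac53,\qquad \E D^2\le J+1=\Ocal(\lambda),\qquad \sqrt N\le b\le2^J\le2b,\qquad b\le\Delta_0\le\Delta_1,
\end{equation}
and, for $k\ge1$,
\begin{equation}\label{eq:params2}
\eta_k\le2,\qquad \pi_kKN=\eta_k^{-2},\qquad \Delta_k=\frac1{\eta_k\pi_k}=\frac{2^kKN}{b}~.
\end{equation}

We use two standard inequalities. Each holds for all $n\le N$ simultaneously, with probability at least $1-T^{-5}$. By Ville's inequality, a nonnegative supermartingale that starts at $1$ stays below $T^5$. By Freedman's inequality \cite{Fre75}, a martingale that starts at $0$, whose increments are at most $r$ in absolute value and whose conditional variances sum to at most $v$, stays within $\Ocal(\sqrt{v\lambda}+r\lambda)$ of zero.

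There are at most $\lambda+2$ stages, and we apply these inequalities fewer than $T^4$ times in total. So all applications succeed with probability at least $1-1/T$. \emph{All statements below refer to this event and hold for every $n\le N$.}

\subsection{The learners}

For $k\ge1$, let $y^k_i(x)$ be the average loss that the player would pay over the second half of run $i$ if she drew level $k$ and action $x$. The vector $y^k_i\in[0,1]^K$ is predictable, and $y_i=y_i^k(a_i)$ when $k_i=k$. For a sequence $q$ of distributions, let $\mathrm{var}(q)=\sum_{i<N}\|q_{i+1}-q_i\|_1$.

\begin{lemma}\label{lem:learn}
For every adversary, every level $k\ge1$, and every expert of that level with advice $(\xi_i)$,
\begin{align}
Z^k_n&~\le~\sum_{i\le n}\ip{\xi_i}{y^k_i}+\Ocal(\lambda\Delta_k)~,\label{eq:l1}\\
Z^k_n&~=~\sum_{i\le n}\ip{p^k_i}{y^k_i}\pm\Ocal(\lambda\Delta_k)~,\label{eq:l2}\\
\mathrm{var}(p^k)&~=~\Ocal(\lambda b\,2^{-k})~.\label{eq:l3}
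\end{align}
\end{lemma}
\begin{proof}
Write $\eta=\eta_k$ and $p_i=p^k_i$. Let $\yhat_i=y_i/(p_i(a_i)+\eta)$ if $k_i=k$, and let $\yhat_i=0$ otherwise.

For (\ref{eq:l1}) we follow \cite{Neu15}. The level runs Hedge on the nonnegative losses $\xi_i(a_i)\yhat_i$. Under the current weights, these losses have mean $p_i(a_i)\yhat_i\le1$ and second moment at most $p_i(a_i)\yhat_i^2\le\yhat_i$. When $k_i=k$, the mean equals $y_i-\eta\yhat_i$. The second-order bound for Hedge therefore gives
\begin{equation}\label{eq:hedge}
\pi_kZ^k_n~\le~\sum_{i\le n}\xi_i(a_i)\yhat_i+\frac{\ln(K+1)}\eta+\frac{3\eta}2\sum_{i\le n}\yhat_i~.
\end{equation}
Let $\psi_i\in[0,1]^K$ be predictable. Put $z=\eta\psi_i(a_i)y_i/p_i(a_i)$ if $k_i=k$, and $z=0$ otherwise. Then $\eta\psi_i(a_i)\yhat_i\le z/(1+z)\le\ln(1+z)$, so
\[
\E_i\exp\bigl(\eta\psi_i(a_i)\yhat_i\bigr)~\le~1+\eta\pi_k\ip{\psi_i}{y^k_i}~\le~\exp\bigl(\eta\pi_k\ip{\psi_i}{y^k_i}\bigr)~.
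\]
By Ville's inequality, $\sum_{i\le n}\psi_i(a_i)\yhat_i\le\pi_k\sum_{i\le n}\ip{\psi_i}{y^k_i}+\Ocal(\lambda/\eta)$. Use this in (\ref{eq:hedge}) with $\psi_i=\xi_i$ and with $\psi_i=(1,\dots,1)$. Since $\eta\pi_kKN=1/\eta$ and $\eta\le2$, we obtain $\pi_kZ_n^k\le\pi_k\sum_{i\le n}\ip{\xi_i}{y_i^k}+\Ocal(\lambda/\eta)$. Dividing by $\pi_k$ gives (\ref{eq:l1}).

The increments of $\pi_kZ^k_n$ lie in $[0,1]$ and have conditional means $\pi_k\ip{p_i}{y^k_i}$. Their conditional variances sum to at most $\pi_kN\le\eta^{-2}$. Freedman's inequality gives (\ref{eq:l2}). In the same way, the number of runs of level $k$ is at most $\eta^{-2}+\Ocal(\lambda/\eta)$.

In an update, each normalized weight keeps at least a fraction $1-\eta\xi_i(a_i)\yhat_i$ of its value. So the weight vector moves by at most $2\eta p_i(a_i)\yhat_i\le2\eta$ in $\ell_1$ norm. Its total movement is therefore $\Ocal(\lambda/\eta_k)$. The only advice that changes is $p^{k+1}$, so $\mathrm{var}(p^k)\le\Ocal(\lambda b2^{-k})+\mathrm{var}(p^{k+1})$, where the last term is absent for $k=J$. Summing the geometric series gives (\ref{eq:l3}).
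\end{proof}

\subsection{Comparing time scales}

Different levels measure losses at different offsets from the start of a run. The next lemma shows that the offset hardly matters when the losses are paired with a slowly moving distribution.

\begin{lemma}\label{lem:shift}
Fix vectors $u_1,u_2,\ldots\in[0,1]^K$, a level $k$, and a probability distribution $w$ on $\{0,\dots,2^k\}$. Let $q$ be a predictable sequence of distributions over $\Acal$. Then
\[
\left|\sum_{i\le n}\Bigl\langle q_i,\ \sum_jw_ju_{s_i+j}-u_{s_i}\Bigr\rangle\right|~=~\Ocal\bigl(\lambda b+2^k\,\mathrm{var}(q)\bigr)~.
\]
In particular, the left side is $\Ocal(\lambda b)$ if $q$ is constant, or if $q=p^l$ with $l\ge\max\{k,1\}$.
\end{lemma}
\begin{proof}
We solve the Poisson equation of the renewal process $(s_i)$ with generating functions. For a power series in $z$, let $\|\cdot\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative.

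We have $1-\E z^D=(1-z)Q(z)$, where $Q(z)=\sum_{j\ge0}\Pr(D>j)z^j$. Since $\|Q-1\|=\E D-1\le2/3$, the Neumann series gives $\|1/Q\|\le3$. Similarly, with $w(z)=\sum_jw_jz^j$, we have $1-w(z)=(1-z)\bar w(z)$ for a polynomial with $\|\bar w\|=\sum_jjw_j\le2^k$. The series $\gamma=-\bar w/Q$ thus satisfies
\[
(1-\E z^D)\,\gamma(z)=w(z)-1,\qquad\|\gamma\|\le3\cdot2^k,\qquad\|(1-z)\gamma\|=\|(w-1)/Q\|\le6~.
\]
Define $H(s)=\sum_{j\ge0}\gamma_ju_{s+j}$, where the $\gamma_j$ are the coefficients of $\gamma$. The three properties become
\[
H(s)-\E H(s+D)=\sum_jw_ju_{s+j}-u_s,\qquad\|H(s)\|_\infty\le3\cdot2^k,\qquad\|H(s+1)-H(s)\|_\infty\le6~.
\]
Hence the sum in the lemma equals
\[
\sum_{i\le n}\ip{q_i}{H(s_i)-H(s_{i+1})}~+~\sum_{i\le n}\ip{q_i}{H(s_{i+1})-\E_iH(s_{i+1})}~.
\]
Summation by parts bounds the first sum by $3\cdot2^k(2+\mathrm{var}(q))$ in absolute value. The second sum is a martingale with increments at most $6\cdot2^k$. Since $\|H(s_{i+1})-H(s_i)\|_\infty\le6D_i$, each conditional variance is at most $36\,\E D^2$. By Freedman's inequality and (\ref{eq:params}), the martingale is $\Ocal(\lambda b)$. The last claim follows from (\ref{eq:l3}).
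\end{proof}

Let $g_s(x)$ be the average of $\ell_t(x)$ over block $s$, and define
\[
G_n(q)=\sum_{i\le n}\ip{q_i}{g_{s_i}}~.
\]
We write $G_n(x)$ when $q$ is the constant point mass on $x$. All other quantities will be compared with $G_n$.

\begin{lemma}\label{lem:totals}
For every $x\in\Acal$,
\begin{align}
\sum_{s<s_{n+1}}g_s(x)&~=~\sum_k\phi_kG_n(x)\pm\Ocal(\lambda b)~,\label{eq:t1}\\
\widetilde A_n~:=~\sum_{i\le n}\ \sum_{s_i\le s<s_{i+1}}g_s(a_i)&~=~\sum_k\phi_kG_n(p^k)\pm\Ocal(\lambda b)~.\label{eq:t2}
\end{align}
\end{lemma}
\begin{proof}
The $i$th term of $\widetilde A_n$ lies in $[0,D_i]$ and has conditional mean
\[
\sum_k\phi_k\Bigl\langle p^k_i,\ 2^{-k}\sum_{0\le j<2^k}g_{s_i+j}\Bigr\rangle~.
\]
By Freedman's inequality and (\ref{eq:params}), $\widetilde A_n$ is within $\Ocal(\lambda b)$ of the sum of these means. For $k=0$, the inner products sum to $G_n(p^0)$ exactly. For $k\ge1$, they sum to $G_n(p^k)\pm\Ocal(\lambda b)$ by Lemma~\ref{lem:shift}. Since $\sum_k\phi_k\le5/3$, this proves (\ref{eq:t2}). For (\ref{eq:t1}), repeat the argument with $x$ in place of $a_i$ and the point mass on $x$ in place of each $p_i^k$.
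\end{proof}

The memory of the adversary enters through the following fact. If $k\ge1$ and $2^{k-1}\tau\ge m$, then every round in the second half of a level-$k$ run is preceded by $m$ plays of the same action. In that case
\begin{equation}\label{eq:settled}
y^k_i~=~2^{1-k}\sum_{2^{k-1}\le j<2^k}g_{s_i+j}~.
\end{equation}
In the preliminary stage with $m=0$ we also have $y^0_i=g_{s_i}$. The regret bound of Hedge then gives
\begin{equation}\label{eq:level0}
Z^0_n~=~G_n(p^0)~\le~\min\Bigl\{G_n(p^1),\ \min_xG_n(x)\Bigr\}+\Ocal(\lambda b)~.
\end{equation}

\subsection{The tests}

\begin{lemma}\label{lem:pass}
If $C$ is a large enough absolute constant, then no test fails in any of the following cases:
\begin{enumerate}
\item[(a)] the stage is ordinary, $m\le\tau$, and $mN\le\tau b$;
\item[(b)] the stage is ordinary, $m\le\tau$, and the memory is additive;
\item[(c)] the stage is preliminary and $m=0$.
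\end{enumerate}
\end{lemma}
\begin{proof}
The constants hidden in this proof do not depend on $C$. We claim that, for all levels,
\begin{equation}\label{eq:scores}
Z^k_n=G_n(p^k)\pm\Ocal(\lambda\Delta_k),
\qquad\text{and}\qquad
Z^k_n\le G_n(p^{k+1})+\Ocal(\lambda\Delta_k)\quad\text{if }k<J.
\end{equation}
In all three cases, (\ref{eq:settled}) holds for every $k\ge1$. For these levels the claim follows from (\ref{eq:l2}), from (\ref{eq:l1}) with $\xi_i=p_i^{k+1}$, and from Lemma~\ref{lem:shift}. In an ordinary stage, level $0$ copies level $1$ and $\Delta_1=2b\le2\Delta_0$, so the claim also holds for $k=0$. In case (c), the claim for $k=0$ follows from (\ref{eq:level0}).

Combine the second part of (\ref{eq:scores}) for level $k$ with the first part for level $k+1$. Since $\Delta_k\le\Delta_{k+1}$, this shows that test (\ref{eq:test1}) passes.

By (\ref{eq:t2}), (\ref{eq:scores}) and $\phi_k\Delta_k=b$, we have $\widetilde A_n\le\sum_k\phi_kZ^k_n+\Ocal(\lambda^2b)$. For test (\ref{eq:test2}), it remains to prove that $A_n-\widetilde A_n=\Ocal(\lambda b)$. The actual loss can differ from $\ell_t(a_i)$ only on the first $m$ rounds of run $i$. So in cases (a) and (c), $A_n-\widetilde A_n\le mN/\tau\le b$.

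In case (b), let
\[
v_s(x)~=~\frac1\tau\sum_{t\text{ in block }s}\ \ \sum_{j:\ t-j\text{ precedes block }s}f_{t,j}(x)
\]
be the part of $g_s(x)$ that is inherited from before block $s$. It lies in $[0,1]$. Since $m\le\tau$, each run $i\ge2$ contributes exactly $v_{s_i}(a_{i-1})-v_{s_i}(a_i)$ to $A_n-\widetilde A_n$. The first run contributes at most $1$ in absolute value. Regrouping the terms and then applying Freedman's inequality, we get
\begin{align*}
A_n-\widetilde A_n
&~=~\sum_{i\le n}\bigl(v_{s_{i+1}}(a_i)-v_{s_i}(a_i)\bigr)\pm\Ocal(1)\\
&~=~\sum_k\pi_k\sum_{i\le n}\ip{p^k_i}{v_{s_i+2^k}-v_{s_i}}\pm\Ocal(\lambda b)~.
\end{align*}
Apply Lemma~\ref{lem:shift} with $u=v$ and with $w$ the point mass on $2^k$, recalling that $p^0=p^1$. Each inner sum is $\Ocal(\lambda b)$, and $\sum_k\pi_k=1$.
\end{proof}

From now on, $C$ is fixed as in Lemma~\ref{lem:pass}. The next lemma assumes no relation between $m$ and $\tau$.

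\begin{lemma}\label{lem:stage}
Against any adversary with memory $m$, and for every $x\in\Acal$, the sum of $f_t(X_{1:t})-\ell_t(x)$ over the rounds of the actual stage is at most
\[
\Ocal\bigl(\lambda^2\tau b+\lambda\,mKN/b\bigr)~.
\]
\end{lemma}
\begin{proof}
The stage consists of $n\ge0$ complete runs after which the tests pass, followed by at most one more run. That last run contributes at most $2^J\tau\le2\tau b$. The first $n$ runs contribute $\tau\bigl(A_n-\sum_{s<s_{n+1}}g_s(x)\bigr)$.

If the stage is preliminary and $m=0$, let $k^*=0$. Otherwise let $k^*$ be the smallest integer $k\ge1$ with $2^{k-1}\tau\ge m$. If $k^*>J$, then $m>\tau b/2$, so $mKN/b\ge T$ and there is nothing to prove. Assume $k^*\le J$.

For every $k\ge k^*$ we have
\[
Z^k_n~\le~G_n(x)+\Ocal(\lambda\Delta_k)~.
\]
For $k\ge1$ this follows from (\ref{eq:l1}), (\ref{eq:settled}) and Lemma~\ref{lem:shift}. For $k=k^*=0$ it follows from (\ref{eq:level0}). For $k<k^*$, we add up the tests (\ref{eq:test1}). Since $\Delta_1,\Delta_2,\dots$ is a doubling sequence,
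\[
Z^k_n~\le~Z^{k^*}_n+2C\lambda\Delta_{k^*}~\le~G_n(x)+\Ocal(\lambda\Delta_{k^*})~.
\]
Substitute these bounds into test (\ref{eq:test2}). Using $\phi_k\Delta_k=b$, $\sum_k\phi_k\le5/3$ and (\ref{eq:t1}), we obtain
\[
A_n-\sum_{s<s_{n+1}}g_s(x)~\le~\Ocal(\lambda^2b+\lambda\Delta_{k^*})~.
\]

It remains to bound $\tau\Delta_{k^*}$. If $k^*=0$, or if $k^*=1$ in an ordinary stage, then $\tau\Delta_{k^*}\le2\tau b$. In all other cases $2^{k^*}\tau\le4m$, so $\tau\Delta_{k^*}\le4mKN/b$ by (\ref{eq:params2}).
\end{proof}

\subsection{Summing over the stages}

\begin{proof}[Proof of Theorems~\ref{thm:bandit} and~\ref{thm:full}]
We may assume $Km\le T$, since otherwise $KmT/B>T$ and the bounds are trivial.

If there is a preliminary stage, then by Lemma~\ref{lem:stage} it contributes $\Ocal(\lambda^2B+\lambda KmT/B)$ to the regret. If moreover $m=0$, it is the only stage by Lemma~\ref{lem:pass}(c), and we are done.

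Consider the ordinary stages. We have $\tau_0\le T$, and a stage with $\tau>T$ has no successor. So every stage has $\tau\le2T$ and $N\le3T/\tau$. By Lemma~\ref{lem:stage}, a stage with block length $\tau$ contributes
\[
\Ocal\Bigl(\lambda^2\sqrt{K\tau T}+\lambda m\sqrt{KT/\tau}\Bigr)~.
\]
Let $\tau_1$ be the last block length used. The block lengths double and $\tau_0\ge B^2/(KT)$, so the ordinary stages together contribute
\begin{equation}\label{eq:sum}
\Ocal\Bigl(\lambda^2\sqrt{K\tau_1T}+\lambda KmT/B\Bigr)~.
\end{equation}

For general memory, put $\tau^*=(3m^2T/K)^{1/3}$, which is at least $m$. If $\tau\ge\tau^*$, then $m^2N\le\tau^2K$, that is, $mN\le\tau b$. So Lemma~\ref{lem:pass}(a) applies. For additive memory, put $\tau^*=m$, so that Lemma~\ref{lem:pass}(b) applies when $\tau\ge\tau^*$. In both cases a stage with $\tau\ge\tau^*$ lasts until the end of the game. Hence $\tau_1\le\max\{\tau_0,2\tau^*\}$.

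If $B\ge\sqrt{KT}$, then $\sqrt{K\tau_0T}\le\sqrt2B$. Otherwise $\tau_0=1$ and $m\ge1$, so $\sqrt{K\tau_0T}\le KmT/B$. For general memory, $\sqrt{K\tau^*T}=\Ocal((Km)^{1/3}T^{2/3})$. For additive memory, $\sqrt{K\tau^*T}=\sqrt{KmT}\le B+KmT/B$. Substituting into (\ref{eq:sum}) gives (\ref{eq:gen}) and (\ref{eq:add}).
\end{proof}

\end{document}
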